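# Exact signal threshold for Bayesian indicator variable selection with multi-layer overlapping groups and bounded blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variable selection in Gaussian linear regression with known variance when the features are organized in layers of overlapping groups. Each group has a quorum, the number of members that must be selected with it. We assume that the resulting elementary configurations, called blocks, have bounded size; the overlap is otherwise arbitrary. For supports of size at most a known $s$, we give a counting formula for the signal strength $\mu^*$ needed for selection consistency as $p\to\infty$, exact in its leading constant. Under orthogonal design, we construct an indicator prior whose posterior median is selection consistent and asymptotically normal above $(1+o(1))\mu^*$. Below $(1-\epsilon)\mu^*$, every estimator fails in the worst case with probability tending to one. The results extend to designs with $p\gg n$ and sufficiently small column correlations, with one further signal condition for selection by the median. We also show that the usual duplication prior, with a diffuse slab and within-group inclusion probability at most $1/2$, can need $\sqrt r$ times the optimal signal for groups of size $r$. Our prior is defined by a concave maximization, and we do not claim that it can be computed efficiently.

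Keywords: Bayesian variable selection; overlapping groups; posterior median; exact support recovery; least favorable prior.

## 1 Introduction

Prior knowledge about groups of variables is useful because it lets weak signals support one another. In multi-omics studies, measurements belong to genes, genes belong to pathways, and groups in either layer may share members. Zhu et al. (2019) encoded such knowledge in the indicator model of Kuo and Mallick (1998). Following Johnstone and Silverman (2004) and Xu and Ghosh (2015), they stated an oracle property for the posterior median: selection consistency together with asymptotic normality. Their theorems concern fixed dimension and orthogonal design, and their proof for overlap treats a feature shared by two groups. In that regime every nonzero coefficient is eventually easy to find, so the results cannot show what the groups contribute.

High-dimensional theory for spike-and-slab selection was developed by Narisetty and He (2014) and Castillo et al. (2015), and extended to disjoint groups by Yang and Narisetty (2020). These results allow broad classes of designs, but do not identify the optimal constant in the signal condition. Butucea et al. (2018) found that constant for unstructured sparse means, and Butucea et al. (2023) studied selection of disjoint groups. Liu et al. (2025) obtained the oracle property and matching lower bounds, up to constants, for sparsity both between and within disjoint groups. Rognon-Vael et al. (2025) quantified the gain from a fixed partition of the variables. For overlapping groups, Jacob et al. (2009) and Obozinski et al. (2011) gave conditions for support recovery by the latent group lasso. We are not aware of an exact threshold for general overlapping groups.

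In this paper we find that threshold for every multi-layer structure with bounded blocks. Let $M_t$ be the largest number of ways in which one block can add exactly $t$ features to an admissible support of size at most $s$. In units of $\sigma/\sqrt n$, the threshold is

$$\mu^*=\max_{t:\,M_t\ge1}\ \frac{\sqrt{2\log M_t}+\sqrt{2\log\min(M_t,s)}}{\sqrt t}.\tag{1}$$

Under orthogonal design with known $\sigma$ and $s$, a posterior median attains the oracle property at this threshold, and no estimator selects consistently below it. The same posterior median works for sufficiently incoherent designs with $p\gg n$, provided that the signal also exceeds $\sqrt{2\log s}$. Our prior differs from that of Zhu et al. (2019), which can lose the entire benefit of grouping for a wide range of its hyperparameters.

Section 2 defines the admissible supports and the prior. Section 3 proves the oracle property and the matching lower bound. Section 4 evaluates the threshold in examples and examines the duplication prior. Section 5 concludes.

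## 2 Methods

### 2.1 Review of indicator priors

Let $Y=X\beta+\sigma\varepsilon$, where $\varepsilon\sim N(0,I_n)$, $\sigma$ is known, and the $p\ge2$ columns of $X$ have squared norm $n$. Write

$$\theta=\sqrt n\,\beta/\sigma,\qquad G=X^TX/n,\qquad \rho=\max_{i\ne j}|G_{ij}|,\qquad \xi=X^T\varepsilon/\sqrt n .$$

Orthogonal design means $\rho=0$. In that case $Z=\theta+\xi\sim N(\theta,I_p)$ is sufficient. We call this the sequence model.

An indicator prior draws a support $S$ from a distribution $\nu$. It sets $\theta_j=0$ outside $S$ and draws $\theta_j$, $j\in S$, independently from a slab density $g$. We write $\Pi$ for the posterior and $\hat\beta$ for any vector of marginal posterior medians.

Zhu et al. (2019) handle overlap by duplication. A feature has one copy for each path leading from it to the top layer. A copy is active when all Bernoulli indicators on its path equal one, and each active copy adds an independent centered normal variable to the coefficient.

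### 2.2 Multi-layer overlapping groups with quorums

Features form level 0. For $l\ge1$, a level-$l$ group is any nonempty set of level-$(l-1)$ objects. Each group $v$ has a quorum $r_v$, between one and its number of members.

Define blocks recursively. The block of a feature $j$ is $\{j\}$. A block of a group $v$ is obtained by choosing $r_v$ distinct members and taking the union of one block of each. Let $\mathcal B$ be the family of blocks of top-level groups; from now on, "block" means a member of $\mathcal B$.

A support is *admissible* if it is a union of blocks, the empty union included. Equivalently, it is the bottom layer of a selection in which every selected group meets its quorum and every selected object below the top belongs to a selected group. Quorums equal to one impose no restriction. Full quorums give the unions of groups considered by Jacob et al. (2009).

We assume throughout that every feature lies in a block, that all blocks have at most $R$ elements for a fixed $R$, and that $s\ge4R^2$ is a known integer. Everything except $R$ may depend on $n$. Positive constants $c,C$ depend only on $R$, and $n$ is taken large whenever needed.

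Let $\mathcal F$ be the family of admissible supports of size at most $s$, and put

$$\Theta(a)=\{\theta:\ \operatorname{supp}\theta\in\mathcal F,\ |\theta_j|\ge a\text{ for all }j\in\operatorname{supp}\theta\}.$$

For $S\in\mathcal F$ and $1\le t\le R$, define

$$\mathcal A_t(S)=\{B\setminus S:\ B\in\mathcal B,\ |B\setminus S|=t\},\qquad M_t=\max_{S\in\mathcal F}|\mathcal A_t(S)|.$$

For $M_t\ge1$, put $a_t=\sqrt{2\log M_t}$ and $b_t=\sqrt{2\log\min(M_t,s)}$. Then $\mu^*=\max_t(a_t+b_t)/\sqrt t$. Values of $t$ with $M_t=0$ are ignored.

Remarks:

(1) There are at least $p/R$ blocks, so some $M_t\ge p/R^2$. Also $M_t\le p^t$. Hence

$$\log p\le C(1+\mu^{*2}),\qquad \log M_t\le C\mu^{*2},\qquad \mu^{*2}\le8\log p.\tag{2}$$

(2) The proofs use the layers only through $\mathcal B$. They apply to any family of blocks of size at most $R$.

### 2.3 An indicator prior of maximal conditional entropy

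Choose a sequence $\mu$ such that

$$\mu\to\infty,\qquad \mu\ge\mu^*+3\sqrt\mu,\tag{3}$$

and put $K=\sqrt\mu$. The slab is

$$g(u)=\frac1{2K}\,e^{-(|u|-\mu)/K}\,1\{|u|\ge\mu\}.$$

It vanishes near zero, as in Johnson and Rossell (2010), and is nearly flat on the scale of the noise beyond $\mu$. In the sequence model, a distribution $\nu$ on $\mathcal F$ gives

$$\Pi_\nu(S\mid Z)\propto\nu(S)\prod_{j\in S}w(Z_j),\qquad w(z)=\int e^{uz-u^2/2}g(u)\,du.$$

Let $m_S$ be the marginal law of $Z$ given $S$. Define

$$L(S,\nu)=E_{Z\sim m_S}\{-\log\Pi_\nu(S\mid Z)\},\qquad H(\nu)=\sum_S\nu(S)L(S,\nu).$$

The function $H$ is the conditional entropy of $S$ given $Z$. It is concave and continuous on the simplex. Let $\nu^*$ be a maximizer and put $H^*=H(\nu^*)$.

Our prior is $(\nu^*,g)$. As a prior on $\theta$, it depends only on $\mathcal B$, $s$ and $\mu$. Obtaining a least favorable distribution by entropy maximization is classical; see Grünwald and Dawid (2004). What must be shown here is that $H^*$ vanishes at the threshold, and that this average guarantee holds at each individual $\theta$.

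## 3 Asymptotic properties of the posterior median

### 3.1 Orthogonal design

Put $\mathcal O_t=\bigcup_{S\in\mathcal F}\mathcal A_t(S)$. For each $S\in\mathcal F$ and $j\in S$, fix a block $B_j$ with $j\in B_j\subset S$. Let $\mathcal D_t(S)$ consist of the members of $\mathcal O_t$ that are contained in one of these blocks.

**Lemma 1.** *(i) For every $S\in\mathcal F$, $|\mathcal D_t(S)|\le C\min(M_t,s)$. (ii) For each $t$, some $S_*\in\mathcal F$ satisfies $|S_*|\le s/4$ and $|\mathcal A_t(S_*)|\ge cM_t$.*

Proof: (i) Clearly $|\mathcal D_t(S)|\le2^Rs$. It therefore suffices to prove $|\mathcal O_t|\le CM_t$ when $M_t<\lfloor s/R^2\rfloor$.

Write $A\in\mathcal O_t$ as $B\setminus S'$, and cover $B\cap S'$ by at most $R$ blocks contained in $S'$. Their union $T_A$ is admissible, is disjoint from $A$, has at most $R^2$ elements, and satisfies $B\setminus T_A=A$.

Color the features red or blue by independent fair coins. The probability that $A$ is red and $T_A$ is blue is at least $2^{-R-R^2}$. Some coloring therefore achieves this for at least $2^{-R-R^2}|\mathcal O_t|$ sets. Any collection of at most $\lfloor s/R^2\rfloor$ of these sets lies in $\mathcal A_t(\bigcup T_A)$, where the union over the collection belongs to $\mathcal F$. Thus

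$$M_t\ge\min\{\lfloor s/R^2\rfloor,\ 2^{-R-R^2}|\mathcal O_t|\},$$

which proves (i).

(ii) Take $S$ attaining $M_t$. Split it into at most $8R^2$ pieces, each of size at most $s/(4R^2)$. For any block $B$, the set $B\cap S$ meets at most $R$ pieces. Let $S'$ be the union of the $B_j$ over all $j$ in those pieces. Then $S'$ is admissible, $|S'|\le s/4$, and $B\setminus S'=B\setminus S$. At most $2^{8R^2}$ sets $S'$ occur, so one of them accounts for a fraction $2^{-8R^2}$ of $\mathcal A_t(S)$. ■

**Lemma 2.** *Under (3), $\max_{S\in\mathcal F}L(S,\nu^*)\le H^*\le C\mu^2e^{-\mu/2}$.*

Proof: The first inequality is the usual optimality argument for maximum entropy. Put $\nu_\delta=(1-\delta)\nu^*+\delta\,1_{\{S\}}$. By Gibbs' inequality,

$$H^*\ge H(\nu_\delta)=(1-\delta)\sum_{S'}\nu^*(S')L(S',\nu_\delta)+\delta L(S,\nu_\delta)\ge(1-\delta)H^*+\delta L(S,\nu_\delta).$$

So $L(S,\nu_\delta)\le H^*$, and Fatou's lemma applies as $\delta\downarrow0$. In particular, $\nu^*(S)>0$ for every $S\in\mathcal F$.

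For the second inequality, fix $\theta\in\Theta(\mu)$ with support $S$, and put $\tau_t=a_t+\sqrt\mu+\sqrt R$. Call a set $A$ *misleading* if, for $t=|A|$, either

- $A\in\mathcal A_t(S)$ and $\|Z_A\|>\tau_t$, or
- $A\in\mathcal D_t(S)$ and $\|Z_A\|\le\tau_t$.

For $A\in\mathcal A_t(S)$ we have $\theta_A=0$. Gaussian concentration bounds the probability of being misleading by $e^{-(a_t+\sqrt\mu)^2/2}\le e^{-\mu/2}/M_t$.

For $A\in\mathcal D_t(S)$, condition (3) gives $\|\theta_A\|\ge a_t+b_t+3\sqrt\mu$. Projecting $Z_A$ on the direction of $\theta_A$ bounds the probability by $e^{-(b_t+\sqrt\mu)^2/2}\le e^{-\mu/2}/\min(M_t,s)$.

By Lemma 1(i), the union $V$ of all misleading sets satisfies

$$E|V|\le Ce^{-\mu/2}.\tag{4}$$

We claim that $Z$, $V\cap S$ and $V\setminus S$ determine $S$. Accept a block $B$ if it avoids $V\setminus S$ and if $\|Z_A\|>\tau_{|A|}$ for every $A\subset B\setminus V$ belonging to some $\mathcal O_t$. Every $B_j$, $j\in S$, is accepted, since a set disjoint from $V$ is not misleading. If $B\not\subset S$, then $A=B\setminus S$ belongs to $\mathcal A_{|A|}(S)$. Either $A$ meets $V\setminus S$, or it avoids $V$ and has $\|Z_A\|\le\tau_{|A|}$. In both cases $B$ is rejected. Hence $S$ is the union of the accepted blocks.

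Now draw $\theta$ from our prior, which is supported on $\Theta(\mu)$. The conditional entropy of $S$ given $Z$ is at most the entropy of $(V\cap S,V\setminus S)$. With $d_j=P(j\in V)$ and $d=\sum_jd_j$, subadditivity and concavity give

$$H^*\le\sum_jd_j\log(2e/d_j)\le d\log(2ep/d).$$

The result follows from (2) and (4). ■

Lemma 2 averages the nonzero coefficients over the slab. The next lemma replaces that average by a fixed signal.

**Lemma 3.** *Let $U\sim g$ and $\zeta\sim N(0,1)$ be independent. For $x>0$, put $q(z)=x/\{x+w(z)\}$. If $\mu$ exceeds an absolute constant and the real number $y$ satisfies $|y|\ge\mu+5K$, then*

$$E\log\Big(1+\frac{2x}{w(y+\zeta)}\Big)\le E\log\Big(1+\frac{x}{w(U+\zeta)}\Big),\tag{5}$$

$$P\Big\{\tanh(\mu|y+\zeta|)\le\frac{x}{w(y+\zeta)}\Big\}\le C\,E\,q(y+\zeta).\tag{6}$$

Proof: The function $\ell=\log w$ is even. For $z\ge0$, $\ell'(z)$ is the mean of $u\tanh(uz)$ under the density proportional to $\cosh(uz)e^{-u^2/2-u/K}$ on $[\mu,\infty)$. This density is a mixture of two unit-variance normal densities, with centers at most $z$, truncated to $[\mu,\infty)$. Consequently,

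$$\mu\tanh(\mu z)\le\ell'(z)\le\mu+z+1.$$

So $q$ decreases in $|z|$, and $q(z)\ge e^{-3}q(0)$ for $|z|\le2/\mu$.

For any $y\ge\mu$, write $W=|y+\zeta|$. Its density is proportional to $e^{-z^2/2}\cosh(yz)$ and increases on $[0,2/\mu]$. Define

$$F(y)=E\log\{1+x/w(W)\},\qquad \bar q(y)=Eq(W).$$

Both functions are nonincreasing in $y$, because $W$ is stochastically increasing. Differentiation gives

$$-F'(y)=E\{q(W)\ell'(W)\tanh(yW)\}.$$

The preceding facts imply $E\{q(W);W<1/\mu\}\le e^3E\{q(W);1/\mu\le W\le2/\mu\}$. On $W\ge1/\mu$, we have $\ell'(W)\tanh(yW)\ge\mu\tanh^2(1)$, and $\tanh^2(1)/(1+e^3)>1/40$. In the other direction, $q(W)$ and $\mu+W+1$ are negatively correlated. Therefore

$$\mu\,\bar q(y)/40\le-F'(y)\le3y\,\bar q(y)\qquad(y\ge\mu).$$

Put $\mu'=\mu+5K$. Integrating these bounds and using the monotonicity of $\bar q$ yields

$$F(|U|)-F(\mu')\ge\bar q(\mu')\Big\{\frac\mu{40}(\mu'-|U|)_+-\frac32(U^2-\mu'^2)_+\Big\}.$$

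Since $(|U|-\mu)/K$ is standard exponential,

$$E(\mu'-|U|)_+\ge4K,\qquad E(U^2-\mu'^2)_+=e^{-5}(2\mu'K+2K^2)\le6e^{-5}\mu K.$$

It follows that

$$EF(|U|)-F(\mu')\ge\bar q(\mu')\,\mu K\,(1/10-9e^{-5})\ge\bar q(\mu').$$

Also $\log(1+2x/w)\le\log(1+x/w)+q$. This proves (5) at $y=\mu'$. Symmetry and monotonicity give it for all $|y|\ge\mu'$.

For (6), take $y>0$ and split the event according to $W$. If $W\ge1/\mu$, the event forces $x/w(W)\ge3/4$, hence $q(W)\ge3/7$. Markov's inequality bounds this part by $7\bar q(y)/3$.

If $W<1/\mu$, the event forces $\frac34\mu W\le\min\{1,x/w(0)\}\le2q(0)$. Because the density of $W$ is increasing on this range, this part has probability at most

$$3q(0)P(W<1/\mu)\le3e^3\bar q(y).\qquad ■$$

**Theorem 1.** *Assume the setting of Section 2.2, orthogonal design, and the prior of Section 2.3 with $\mu$ satisfying (3). Uniformly over $\theta\in\Theta(\mu+5\sqrt\mu)$, with $S_0=\operatorname{supp}\theta$:*

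*(a) $E\{-\log\Pi(S_0\mid Y)\}\to0$ (posterior concentration).*

*(b) $P(\operatorname{supp}\hat\beta=S_0)\to1$ (selection consistency).*

*(c) For every fixed $k$ and all $J\subset S_0$ with $|J|=k$, $\sqrt n(\hat\beta_J-\beta_J)\Rightarrow N(0,\sigma^2I_k)$ (asymptotic normality).*

Proof: Consider

$$T=\sum_{S\in\mathcal F}2^{|S_0\setminus S|}\frac{\Pi(S\mid Z)}{\Pi(S_0\mid Z)}=\sum_{S\in\mathcal F}\frac{\nu^*(S)}{\nu^*(S_0)}\prod_{j\in S\setminus S_0}w(Z_j)\prod_{j\in S_0\setminus S}\frac2{w(Z_j)}.$$

For $j\in S_0$, $\log T$ has the form $x_0+\log\{1+2x/w(Z_j)\}$, where $x_0$ and $x\ge0$ do not depend on $Z_j$. By (5), its expectation does not decrease when we remove this factor 2 and replace $Z_j$ by an independent copy of $U+\zeta$. Doing so successively for all $j\in S_0$ gives $E\log T\le L(S_0,\nu^*)\le H^*$.

Let $\eta_j=\Pi(\theta_j=0\mid Z)$. Jensen's inequality, applied to the posterior average of $2^{|S_0\setminus S|}$, gives

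$$E\Big\{(\log2)\sum_{j\in S_0}\eta_j-\log\Pi(S_0\mid Z)\Big\}\le H^*\to0.\tag{7}$$

This proves (a).

When $\Pi(S_0\mid Z)>1/2$, all medians outside $S_0$ vanish. Now fix $j\in S_0$. Given $\theta_j\ne0$, its posterior law is

$$Q_j(du)\propto g(u)e^{-(u-Z_j)^2/2}\,du.$$

This law gives mass at least $\{1+\tanh(\mu|Z_j|)\}/2$ to the open half-line containing $Z_j$. Moreover, $\eta_j=x/\{x+w(Z_j)\}$ for some $x$ depending only on the other coordinates. Zero can therefore be a median only if $\tanh(\mu|Z_j|)\le x/w(Z_j)$. By (6), applied conditionally on the other coordinates, this has probability at most $CE\eta_j$. Summing over $j\in S_0$ and using (7) proves (b).

For (c), suppose by symmetry that $\theta_j>0$. With probability tending to one, $Z_j\ge\mu+4K$. On that event, $Q_j$ has vanishing mass on the negative half-line. On the positive half-line, it is proportional to $N(Z_j-1/K,1)$ restricted to $[\mu,\infty)$.

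Thus $Q_j$ is within $o_P(1)$ of $N(Z_j,1)$ in total variation. By (a), so is the marginal posterior of $\theta_j$. Every median is then $Z_j+o_P(1)$, which proves (c). ■

Remarks:

(1) No upper bound on the coefficients is required. For fixed $p$, a fixed structure and a fixed admissible $\beta$, one may take $s=\max(p,4R^2)$ and $\mu=n^{1/4}$. This is the regime of Zhu et al. (2019). Normality is stated on $S_0$ because a selection consistent estimator is degenerate elsewhere.

(2) The acceptance rule in Lemma 2, run with $V=\emptyset$, is an explicit selector that does not require $\nu^*$. Under orthogonal design, (4) bounds its error probability on $\Theta(\mu)$ by $Ce^{-\mu/2}$.

### 3.2 Non-orthogonal design

We keep the same prior and use the likelihood of the actual design. The matrix $G$ may be singular.

**Theorem 2.** *Replace orthogonality in Theorem 1 by $s^2\rho\mu^2\to0$. Then (a) and (c) still hold. If also $\mu\ge\sqrt{2\log s}$, then (b) holds.*

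Proof: Let $\pi_1$ be the prior on the coefficient vector, and let $\pi_0$ be its unnormalized restriction to vectors with support $S_0$. Take $\pi\in\{\pi_0,\pi_1\}$, a vector $x\in\mathbb R^p$, and a symmetric matrix $\Sigma$ with unit diagonal and off-diagonal entries bounded by $\rho$ in absolute value. Write $\langle\cdot\rangle$ for expectation under the law proportional to

$$\exp(\Delta^Tx-\Delta^T\Sigma\Delta/2)\,\pi(du),\qquad \Delta=u-\theta.$$

The posterior corresponds to $(\pi_1,\xi,G)$. Since $\Delta$ has at most $2s$ nonzero entries,

$$\|\Delta\|_1^2\le2s\|\Delta\|^2,\qquad |\Delta^T(\Sigma-I)\Delta|\le2s\rho\|\Delta\|^2\le\|\Delta\|^2/4.$$

We first show that

$$\langle\|\Delta\|^2\rangle\le Cs(\mu^2+\|x\|_\infty^2).\tag{8}$$

On support $S$, the Lebesgue density of $\pi$ is at most

$$\nu^*(S)\exp\{(s\mu+\|\Delta\|_1-\|\theta\|_1)/K\}.$$

On the cube of vectors with support $S_0$ and $\|\Delta\|_\infty\le1$, it is at least

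$$\nu^*(S_0)(2K)^{-s}\exp\{-(s+\|\theta\|_1)/K\}.$$

Put $b=1+\|x\|_\infty$, and note that $b\|\Delta\|_1\le4sb^2+\|\Delta\|^2/8$. Bound the normalizing integral from below by the integral over the cube. The factors involving $\|\theta\|_1$ cancel, leaving

$$\langle e^{\|\Delta\|^2/8}\rangle\le e^{Cs(\mu+b^2)}/\nu^*(S_0).$$

Next, Bayes' formula, Lemma 2 and convexity of the Kullback–Leibler divergence give

$$-\log\nu^*(S_0)=L(S_0,\nu^*)+\mathrm{KL}\Big(m_{S_0}\,\Big\|\,\sum_S\nu^*(S)m_S\Big)\le H^*+\tfrac12E\|u-u'\|^2\le Cs\mu^2.$$

Here $u$ and $u'$ are independent draws from the normalized $\pi_0$ and from $\pi_1$. Jensen's inequality now proves (8).

We compare the two designs by the standard Gaussian interpolation (Talagrand, 2011). For $h\in[0,1]$, put $G_h=(1-h)I+hG$, take $\xi^h\sim N(0,G_h)$, and define

$$\Psi_\pi(h)=E\log\int\exp(\Delta^T\xi^h-\Delta^TG_h\Delta/2)\,\pi(du).$$

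The Hessian of the logarithm in $\xi^h$ is the covariance of $\Delta$. Gaussian integration by parts, justified by the exponential moment bound above, gives

$$\Psi_\pi'(h)=\tfrac12E\operatorname{tr}\{(G-I)\operatorname{Cov}(\Delta)\}-\tfrac12E\langle\Delta^T(G-I)\Delta\rangle=-\tfrac12E\{\langle\Delta\rangle^T(G-I)\langle\Delta\rangle\}.$$

By (2), $E\|\xi^h\|_\infty^2\le C\log p\le C\mu^2$. Hence (8) yields

$$|\Psi_\pi'(h)|\le s\rho\,E\langle\|\Delta\|^2\rangle\le Cs^2\rho\mu^2.$$

The difference $\Psi_{\pi_1}(1)-\Psi_{\pi_0}(1)$ equals $E\{-\log\Pi(S_0\mid Y)\}$. At $h=0$, it equals the corresponding quantity in the sequence model, which is at most $H^*$ by (7). This proves (a).

Let $\Pi_0$ be the posterior conditioned on $S_0$. Let $Q$ be the law corresponding to $(\pi_0,\xi,I)$, so that $Q$ is the product of the laws $Q_j$, $j\in S_0$, evaluated at $Z=\theta+\xi$. With $f=\Delta^T(G-I)\Delta/2$, Jensen's inequality gives

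$$\mathrm{KL}(\Pi_0\|Q)=-\Pi_0f-\log Qe^{-f}\le Qf-\Pi_0f.$$

By (8), the expectation of this divergence is at most $Cs^2\rho\mu^2$. Pinsker's inequality and (a) show that the full posterior is within $o_P(1)$ of $Q$ in total variation.

The proof of Theorem 1(c) now applies, since $\xi_J\sim N(0,G_{JJ})$ and $G_{JJ}\to I_k$. Finally, if $\mu\ge\sqrt{2\log s}$, a union bound gives $\min_{j\in S_0}|Z_j|\ge1$ with probability tending to one. On that event, each $Q_j$ puts mass at least $(1+\tanh\mu)/2$ on one open half-line. Together with (a), this proves (b). ■

### 3.3 Necessity of the threshold

The sets counted by $M_t$ may overlap heavily. The lower bound needs many of them that can be added to one support without intersecting each other.

**Lemma 4.** *Suppose $p\to\infty$. There exist $t\le R$, a support $S_*\in\mathcal F$ with $|S_*|\le s/4$, a family $\mathcal A'\subset\mathcal A_t(S_*)$ of $N$ sets, and an integer $1\le k\le N$ with $kt\le s/2$, such that:*

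*(i) $\sqrt{2\log N}+\sqrt{2\log k}=(1+o(1))\mu^*\sqrt t$.*

*(ii) Any member of $\mathcal A'$ meets at least one of $k-1$ independent uniform draws from $\mathcal A'$ with probability at most $2/\mu^*$.*

Proof: By (2), $\mu^*\to\infty$. Put $\lambda_t=(\log M_t)/t$ and

$$f(t)=\frac{a_t+b_t}{\sqrt t}=\sqrt{2\lambda_t}+\sqrt{2\min\{\lambda_t,(\log s)/t\}}.$$

Start at a maximizer of $f$. Whenever some $u<t$ has $M_u\ge1$ and $\lambda_u\ge\lambda_t-\mu^*$, replace $t$ by $u$. There are at most $R$ steps, and each lowers $f$ by at most $2\sqrt{2\mu^*}$. We end with $f(t)=(1+o(1))\mu^*$. In particular $\lambda_t>\mu^*$, and with the convention $M_0=1$,

$$M_u\le e^{u(\lambda_t-\mu^*)}\qquad(0\le u<t).\tag{9}$$

Take $S_*$ from Lemma 1(ii). Put $\mathcal A=\mathcal A_t(S_*)$ and $M=|\mathcal A|\ge cM_t$. For $A\in\mathcal A$, let $d(A)$ count the members of $\mathcal A$ that meet $A$, including $A$ itself. For some power of two $D$, the family

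$$\mathcal A'=\{A\in\mathcal A:\ D\le d(A)<2D\}$$

has size

$$N\ge M/(1+\log_2M)\ge cM_t/\mu^{*2}.\tag{10}$$

We claim that either $D=1$ or $M/D\ge s/R$. Suppose not. Then $D\ge2$, and $h=\lceil M/(4D)\rceil$ is at most $s/(2R)$. Draw $h$ independent uniform members of $\mathcal A$, and let $T$ be their union. We have $S_*\cup T\in\mathcal F$.

For $A\in\mathcal A'$, the probability that exactly one draw meets $A$, and that this draw differs from $A$, is

$$h\,\frac{d(A)-1}{M}\Big(1-\frac{d(A)}M\Big)^{h-1}\ge\frac18\cdot\frac12.$$

On this event $1\le|A\setminus T|<t$. Fix a realization of $T$ for which at least $N/16$ members satisfy these inequalities.

We count those members in a second way. The set $P=A\setminus T$ belongs to $\mathcal A_u(S_*\cup T)$ for some $1\le u<t$, so there are at most $M_u$ possibilities of size $u$. Given $P$, fix $A_0\in\mathcal A$ containing it. Any $A\in\mathcal A$ containing $P$ is determined by $A\cap A_0$ and $A\setminus A_0$. The latter is empty or belongs to $\mathcal A_v(S_*\cup A_0)$ for some $v\le t-u$, and $S_*\cup A_0\in\mathcal F$. By (9),

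$$\frac N{16}\le2^t\sum_{u=1}^{t-1}M_u\sum_{v=0}^{t-u}M_v\le CM_te^{-t\mu^*}.$$

This contradicts (10) and proves the claim.

It follows that $N/D\ge c\min(M_t,s)/\mu^{*2}$. Set

$$k=\lceil\min(N/D,s)/\mu^*\rceil.$$

Then $k\le\min(N,s)$ and $kt\le Rs/\mu^*+R\le s/2$. Furthermore,

$$\log N=\log M_t+O(\log\mu^*),\qquad \log k=\log\min(M_t,s)+O(\log\mu^*),$$

which gives (i). The probability in (ii) is at most $2D(k-1)/N\le2/\mu^*$. ■

**Theorem 3.** *In the setting of Section 2.2, suppose $p\to\infty$ and $\rho\to0$. For every fixed $\epsilon\in(0,1)$,*

$$\sup_{\hat S}\ \inf_{\theta\in\Theta((1-\epsilon)\mu^*)}P_\theta(\hat S=\operatorname{supp}\theta)\to0,$$

*where the supremum is over all estimators of the support.*

Proof: The parameter space grows with $\epsilon$, so we may assume $\epsilon\le1/2$. Use the objects of Lemma 4, and put

$$\alpha=\sqrt{2\log N},\qquad \kappa=\sqrt{2\log k},\qquad a=(1-\epsilon)\mu^*\sqrt t.$$

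Draw $A_1,\dots,A_k$ independently and uniformly from $\mathcal A'$, and set $S=S_*\cup A_1\cup\dots\cup A_k\in\mathcal F$. Let $P_S$ be the law of $Y$ when $\theta=(1-\epsilon)\mu^*1_S$. It suffices to show that the probability of $\hat S=S$, averaged over the draws, tends to zero uniformly in $\hat S$.

Let $I$ index the draws that are disjoint from all the others. Lemma 4(ii) and Markov's inequality give $P(|I|<k/2)\le4/\mu^*$. For $i\in I$, put $\Lambda_i=dP_{S\setminus A_i}/dP_S$. A change of measure gives

$$E\Big[1\{\hat S=S\}\sum_{i\in I}\Lambda_i\Big]=\sum_{i=1}^kE\big[1\{i\in I\}\,P_{S\setminus A_i}(\hat S=S)\big]\le\frac kN.\tag{11}$$

To see the inequality, condition on all draws except $A_i$. On $\{i\in I\}$, the set $S\setminus A_i$ is then fixed. Different values of $A_i$ give disjoint events $\{\hat S=S\}$, and each value has probability $1/N$.

Given the draws, under $P_S$ we can write $\Lambda_i=\exp(v_i\zeta_i-v_i^2/2)$. Here $v_i=a\{1+O(\rho)\}$, and the $\zeta_i$, $i\in I$, are jointly Gaussian with mean zero, variance one and correlations at most $2R\rho$.

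By the inequality of Slepian (1962), their maximum is stochastically at least that of standard normal variables with common correlation $2R\rho$. The maximum of at least $k/2$ independent standard normal variables is at least $\kappa-O_P(1)$, and $\kappa=O(\mu^*)$. Hence, for each fixed $\delta>0$, with probability tending to one,

$$\max_{i\in I}\zeta_i\ge\kappa-\delta\mu^*,\qquad\text{and so}\qquad\sum_{i\in I}\Lambda_i\ge\exp(a\kappa-a^2/2-C\delta\mu^{*2}).$$

Combining this with (11) gives

$$P(\hat S=S)\le o(1)+\exp\Big\{\frac{(a-\kappa)^2-\alpha^2}2+C\delta\mu^{*2}\Big\}.$$

By Lemma 4(i), $a-\kappa=(1-\epsilon)\alpha-\epsilon\kappa+o(\mu^*)$. Since $\kappa\le\alpha$ and $\epsilon\le1/2$, we have $|a-\kappa|\le(1-\epsilon)\alpha+o(\mu^*)$. Also $\alpha\ge\mu^*/3$. For sufficiently small $\delta$, the exponent therefore tends to $-\infty$. ■

**Corollary 1.** *In the setting of Section 2.2, let $p\to\infty$ and take $\mu=\mu^*+4\sqrt{\mu^*}$. Suppose that the design is orthogonal, or that $s^2\rho\log p\to0$ and $M_1\ge s^{1/4}$. Then the posterior median satisfies (b) and (c) uniformly on $\Theta(\mu^*+10\sqrt{\mu^*})$. For every fixed $\epsilon\in(0,1)$, no estimator is uniformly selection consistent on $\Theta((1-\epsilon)\mu^*)$.*

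Proof: This $\mu$ satisfies (3), and $\mu+5\sqrt\mu\le\mu^*+10\sqrt{\mu^*}$. By (2), $\mu^2=O(\log p)$. If $M_1\ge s^{1/4}$, the term $t=1$ in (1) gives $\mu^*\ge\sqrt{2\log s}$. Apply Theorems 1–3. ■

For example, a design with independent random signs has $\rho=O_P(\sqrt{(\log p)/n})$. It meets the correlation condition when $n\gg s^4\log^3p$, which allows $p\gg n$.

## 4 Examples

### 4.1 Thresholds for particular structures

*No grouping.* If all quorums equal one, then $R=1$ and $M_1=p$. For $s\le p$,

$$\mu^*=\sqrt{2\log p}+\sqrt{2\log s},$$

in agreement with Butucea et al. (2018).

*Sparsity within disjoint groups.* Take $m\ge s$ disjoint groups of size $d\to\infty$, each with fixed quorum $r\ge2$. For $t<r$, a block adding $t$ features must lie in a group already met by the support. Hence $M_t\asymp sd^t$ for $t<r$, while $M_r\asymp md^r$. This gives

$$\mu^*\sim\max\Big\{\sqrt{2\log(sd)}+\sqrt{2\log s},\ \ \sqrt{2\log d+\tfrac2r\log m}+\sqrt{\tfrac2r\log s}\Big\}.$$

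*Overlapping windows.* Place $p\ge s$ features on a circle. Let every window of $r\ge2$ consecutive features be a group with full quorum, with $r$ fixed. Then $M_r=p$, $M_1\asymp s$, and $M_t=O(s)$ for $t<r$. Thus

$$\mu^*\sim\max\Big\{2\sqrt{2\log s},\ \ \frac{\sqrt{2\log p}+\sqrt{2\log s}}{\sqrt r}\Big\}.$$

Disjoint groups of size $r$ would give only the second term. When $s=p^x$, overlap raises the leading constant exactly when $x>(2\sqrt r-1)^{-2}$.

For a two-layer version, replace each point of the circle by a gene with a fixed number $f$ of features and full quorum. The windows become overlapping pathways, and the threshold is asymptotically divided by $\sqrt f$.

### 4.2 Comparison with the duplication prior

Fix $r\ge2$ and $s=4r^2$. Take $m\to\infty$ disjoint clusters, each containing $r-1$ *core* features and three *extra* features. A cluster has three groups, each formed by the core and one extra feature, with full quorum. Here $M_r=3m$, $M_1\le2s$, and all other $M_t$ vanish. Hence $\mu^*\sim\sqrt{(2/r)\log m}$.

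Consider the single-layer duplication prior of Zhu et al. (2019) with fixed hyperparameters common to all groups, which may depend on $n$. Groups are switched on with probability $\pi^{(1)}$. A copy in such a group is active with probability $\pi^{(0)}$, and then adds an independent $N(0,v)$ variable to $\theta_j$.

**Proposition 1.** *Assume orthogonal design, $0<\pi^{(1)}<1$, $0<\pi^{(0)}\le1/2$ and $v\ge\log m$. Let $\theta$ equal $\lambda$ on the first cluster and zero elsewhere, where $0<\lambda\le(1-\epsilon)\sqrt{2\log m}$ for a fixed $\epsilon>0$. The probability that the posterior median under the duplication prior selects the correct support tends to zero.*

Proof: With probability tending to one, all $|Z_j|\le3\sqrt{\log m}$. On this range, the marginal likelihood ratio of a feature with $i\in\{1,2,3\}$ active copies is

$$w_i(z)=(1+iv)^{-1/2}\exp\Big\{\frac{iv\,z^2}{2(1+iv)}\Big\}\asymp v^{-1/2}e^{z^2/2}.$$

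Let $W_i$ be the likelihood ratio of a feature lying in $i$ switched-on groups. Then $W_0=1$ and $W_i(z)\asymp1+\pi^{(0)}v^{-1/2}e^{z^2/2}$ for $i=1,2,3$.

Fix an extra feature $e$. Condition on the other two group indicators in its cluster, and suppose that $i$ of them equal one. The posterior odds of $\theta_e\ne0$ are

$$\frac{y_e\,\omega}{1-\pi^{(1)}+\pi^{(1)}(1-\pi^{(0)})\omega},\qquad y_e=\pi^{(1)}\pi^{(0)}w_1(Z_e),\qquad \omega=\prod_{j\in\text{core}}\frac{W_{i+1}(Z_j)}{W_i(Z_j)}.$$

We always have $\omega\ge c$, and $\omega\le C$ when $i\ge1$. The odds are therefore always at least $cy_e$, and at most $Cy_e$ when $i\ge1$.

Correct selection requires each extra feature of the first cluster to have inclusion probability at least $1/2$. The posterior probability that at least two of them are nonzero is then at least $1/4$. That probability is at most $C\sum_ey_e$, summed over these three features. So one of them has $y_e\ge c$.

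These three features satisfy $|Z_e|\le\lambda+O_P(1)$. Among the null extra features, however, the largest observation is $Z_{e'}=(1+o_P(1))\sqrt{2\log m}$. Thus $y_{e'}/y_e\to\infty$ in probability for each of the three. On the event of correct selection, the inclusion probability of $e'$ must then tend to one. Given inclusion, its posterior is $N(vZ_{e'}/(1+v),\,v/(1+v))$, which is positive with probability tending to one. Its median is therefore nonzero, a contradiction. ■

In this example, duplication needs $(1-o(1))\sqrt r\,\mu^*$, the signal that would be needed with no group information at all. The slab condition in Theorem 1 of Zhu et al. (2019) reads $v/\sqrt n\to\infty$ in our notation, so it implies $v\ge\log m$ for large $n$.

## 5 Conclusions

For multi-layer overlapping groups with bounded blocks, the difficulty of exact selection is determined to first order by $s$ and the numbers $M_1,\dots,M_R$. Under orthogonal design, a posterior median attains the resulting threshold while estimating the nonzero coefficients with the oracle limiting distribution. This persists for $p\gg n$ under the conditions of Corollary 1. Overlap can raise the threshold, and handling it by duplication can lose a further factor.

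Several restrictions remain. The variance and the sparsity bound are known, and the block size does not grow. The correlation condition in Theorem 2 is much stronger than those used for results up to constants, and we do not know whether its extra signal condition can be removed. Finally, $\nu^*$ is a distribution over all admissible supports. Finding a prior that attains (1) and admits a simple Gibbs sampler is left open.
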